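# A Short Proof of the Finite-Blocklength Bounds on the Maximum Coding Rate of Rician Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the noncoherent achievability bound, the converse bound, and the pilot-assisted achievability bound of Östman, Durisi, and Ström. The setting is theirs: a single-antenna Rician block-fading channel, no *a priori* channel state information, the same energy in every coherence block, and an average error probability constraint. All three bounds follow from one two-sided inequality between real numbers and one average over a sphere. The information density is misprinted in the original paper. We prove the bounds with the correct expression and show that the correction is necessary.

## I. Introduction

Wireless control and automation links carry packets that are too short for ergodic or outage capacity to predict their performance. The appropriate benchmark is the *maximum coding rate* $R^*$ at a given blocklength and error probability. For Rician block-fading channels whose realizations are unknown to the receiver, Östman, Durisi, and Ström [1] bounded $R^*$ from below, with and without pilots, and from above.

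In this paper, we derive these three bounds from first principles, without invoking a coding theorem or a result on hypothesis testing.

*Relevant prior art:* The proofs in [1] follow the Rayleigh-fading analysis in [3] and rest on the work of Polyanskiy, Poor, and Verdú [2]. The lower bounds use the dependence-testing (DT) bound [2, Th. 17], which is proved by applying the union bound to a sequential threshold decoder. The upper bound combines the min-max converse [2, Ths. 27 and 28], the Neyman–Pearson lemma, and a relaxation of the Neyman–Pearson function. All three bounds also need the output density induced by a shell code, i.e., by an input uniform on a sphere, which [1] states without proof. The journal version [4] computes a generalized information density and replaces the DT bound by the random-coding union bound with parameter $s$ (RCUs).

Several short arguments give a DT-type bound for $M$ messages, but they lose the factor $1/2$ in the constant $(M-1)/2$ that appears in [1]. They include the RCUs bound with $s=1$, Cheng's three-line proof based on concavity of the minimum [5], and the derivation from pairwise error probabilities by Elkayam and Feder [6, Sec. III-C]. Haim, Kochman, and Erez [7] obtain a maximum-likelihood (ML) bound that does dominate the DT bound, by analyzing ties.

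On the converse side, the direct argument of Verdú and Han [8] is already short. Its relation to the min-max converse is explained in [9], and a variational form of the Neyman–Pearson function is given in [10].

*Contributions:* The ML error probability is an integral of "sum of the likelihoods minus the largest likelihood". We bound this quantity pointwise from both sides. Integrating the lower estimate gives the converse. The upper estimate comes from telescoping the running maximum, and Jensen's inequality turns it into the DT bound with the full constant $(M-1)/2$. No threshold decoder, decomposition into error events, analysis of ties, or Neyman–Pearson function is needed. A single spherical average then yields both Bessel functions in the output density, and the pilot-assisted bound follows from the same two lemmas.

The bounds are not new, and several ingredients of the proof are borrowed. Comparing a codeword only with its predecessors is the source of the factor $1/2$ in [2]. The concavity step is the one in [5]. Barman and Fawzi [11] study the increments of the largest likelihood as codewords are added. Our converse step is a pointwise form of the arguments in [8]–[10], and the spherical average is classical. What we add is the telescoping derivation of the full DT bound and the resulting common proof of the three theorems.

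Our statements differ from the printed ones in two respects. First, the proofs in [1] identify a random variable $S_k$ with the information density, but the displayed formula for $S_k$ is misprinted. We use the correct formula, which agrees with [4, Eq. (22)] at $s=1$. Second, we insert the factor $\log_2 e$ that converts the converse bound from nats to bits. Section IV shows that both changes are necessary.

*Notation:* We write $\mathcal{CN}(\mu,\sigma^2)$ for the complex Gaussian distribution that is circularly symmetric about its mean, $\mathsf I_m$ for the identity matrix, $(\cdot)^{\mathsf H}$ for Hermitian transposition, and $[a]^+=\max\{0,a\}$. The logarithm $\log$ is natural, and $\log 0=-\infty$. The modified Bessel function of the first kind is given by
$$
I_\nu(2\sqrt t)=\sum_{i\ge0}\frac{t^{\,i+\nu/2}}{i!\,\Gamma(i+\nu+1)} .
$$

## II. System Model

A packet spans $\ell\ge1$ coherence blocks of $n_{\rm c}\ge1$ channel uses each. In block $k$, the input $\mathbf x_k\in\mathbb C^{n_{\rm c}}$ produces the output
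$$
\mathbf Y_k=H_k\mathbf x_k+\mathbf W_k,\qquad k=1,\dots,\ell. \tag{1}
$$
Here, $H_k\sim\mathcal{CN}(\mu_{\rm H},\sigma_{\rm H}^2)$ and $\mathbf W_k\sim\mathcal{CN}(\mathbf 0,\mathsf I_{n_{\rm c}})$, and all these random variables are independent. The Rician factor $\kappa\in[0,\infty)$ determines $\mu_{\rm H}=\sqrt{\kappa/(1+\kappa)}$ and $\sigma_{\rm H}^2=1/(1+\kappa)$. The transmitter and the receiver know the law of $H_k$ but not its value. We fix $\rho>0$ and $\epsilon\in(0,1)$.

**Definition 1.** An $(\ell,n_{\rm c},M,\epsilon,\rho)$-code consists of

- $M$ codewords $[\mathbf c_{j,1},\dots,\mathbf c_{j,\ell}]$, $j=1,\dots,M$, satisfying
$$
\|\mathbf c_{j,k}\|^2=n_{\rm c}\rho\quad\text{for all } j,k; \tag{2}
$$
- a decoder $g:\mathbb C^{n_{\rm c}\ell}\to\{1,\dots,M\}$ whose error probability, averaged over equiprobable messages, is at most $\epsilon$.

The maximum coding rate, in bits per channel use, is
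$$
R^*=\sup\left\{\frac{\log_2M}{n_{\rm c}\ell}:\ \text{an }(\ell,n_{\rm c},M,\epsilon,\rho)\text{-code exists}\right\}.
$$

## III. Finite-Blocklength Bounds on $R^*$

### A. Two Auxiliary Lemmas

The first lemma contains all the coding arguments of the paper.

**Lemma 1.** *Consider a channel whose output, for each input $x\in\mathcal X$, has a strictly positive probability density function (pdf) $p_x(y)$, jointly measurable in $(x,y)$. Let $X$ be a random input and let $q(y)=\mathbb E[p_X(y)]$. Assume that, for $Y\sim p_x$, the information density $\log\bigl(p_x(Y)/q(Y)\bigr)$ is distributed as a random variable $T$ whose law does not depend on $x\in\mathcal X$. Set*
$$
D(\gamma)=\mathbb E\bigl[\min\{1,\gamma e^{-T}\}\bigr],\qquad\gamma\ge0 .
$$
*Then the average error probability $P_{\rm e}$ of codes with $M$ codewords in $\mathcal X$ satisfies:*

*(a) $P_{\rm e}\le D\bigl((M-1)/2\bigr)$ for some code;*

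*(b) $P_{\rm e}\ge D(\gamma)-\gamma/M$ for every code and every $\gamma\ge0$.*

*Proof:* For all nonnegative $a_1,\dots,a_M$ and $b$,
$$
\sum_{j}\min\{a_j,b\}-b\ \le\ \sum_j a_j-\max_j a_j\ \le\ \sum_j\min\Bigl\{a_j,\sum_{i<j}a_i\Bigr\}. \tag{3}
$$
The left inequality holds because the term with the largest $a_j$ is at most $b$, and every other term is at most its own $a_j$. For the right inequality, let $a_j^*=\max\{a_1,\dots,a_j\}$ and $a_0^*=0$. Sum the identity
$$
a_j-(a_j^*-a_{j-1}^*)=\min\{a_j,a_{j-1}^*\}
$$
over $j$, and use $a_{j-1}^*\le\sum_{i<j}a_i$.

Now take codewords $x_1,\dots,x_M$ and a decoder $g$, and put $a_j=p_{x_j}(y)$. Then
$$
MP_{\rm e}=\int\sum_{j\ne g(y)}p_{x_j}(y)\,dy .
$$
The integrand is at least the middle term of (3), with equality for an ML decoder. Moreover, by the assumption on $T$,
$$
\int\min\{p_x(y),\gamma q(y)\}\,dy=D(\gamma)\quad\text{for every }x\in\mathcal X. \tag{4}
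$$
Integrating the left inequality in (3) with $b=\gamma q(y)$ gives $MP_{\rm e}\ge MD(\gamma)-\gamma$, which is (b).

For (a), take as codewords independent copies $X_1,\dots,X_M$ of $X$, and use ML decoding. Given $X_j$, the sum $\sum_{i<j}p_{X_i}(y)$ has mean $(j-1)q(y)$. The right inequality in (3) and Jensen's inequality for the concave function $\min\{a,\cdot\}$ therefore give
$$
\mathbb E[P_{\rm e}]\le\frac1M\sum_{j=1}^M\mathbb E\int\min\{p_{X_j}(y),(j-1)q(y)\}\,dy
=\frac1M\sum_{j=1}^MD(j-1)\le D\Bigl(\frac{M-1}2\Bigr).
$$
The equality is (4), and the last step holds because $D$ is concave. Some codebook is no worse than the average. ∎

The second lemma identifies the information density of one coherence block. Let $m\ge1$ be an integer, $\mu\in\mathbb C$, $\sigma^2>0$, and $P=m\rho$. For $\mathbf W=(W_1,\dots,W_m)\sim\mathcal{CN}(\mathbf 0,\mathsf I_m)$ and $t>0$, define
$$
\widetilde{\mathbf W}=\bigl(\mu\sqrt P+\sqrt{1+\sigma^2P}\,W_1,\ W_2,\dots,W_m\bigr),
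$$
$$
\Phi(t)=\int_0^\infty\frac{e^{-(P+\sigma^{-2})z}}{(tPz)^{(m-1)/2}}\,I_0\Bigl(\frac{2|\mu|\sqrt z}{\sigma^2}\Bigr)\,I_{m-1}\bigl(2\sqrt{tPz}\bigr)\,dz,
$$
and
$$
S(m,\mu,\sigma^2)=\frac{|\mu|^2}{\sigma^2}+\|\widetilde{\mathbf W}\|^2-\|\mathbf W\|^2-\log\frac{1+\sigma^2P}{\sigma^2}-\log\Gamma(m)-\log\Phi\bigl(\|\widetilde{\mathbf W}\|^2\bigr). \tag{5}
$$

**Lemma 2.** *For $\mathbf x\in\mathbb C^m$ with $\|\mathbf x\|^2=P$, let $p_{\mathbf x}$ be the pdf of $H\mathbf x+\mathbf W$, where $H\sim\mathcal{CN}(\mu,\sigma^2)$ is independent of $\mathbf W$. Let $q$ be the average of $p_{\mathbf x}$ over $\mathbf x$ uniform on this sphere. Then, for $\mathbf y\ne\mathbf 0$,*
$$
q(\mathbf y)=\frac{\Gamma(m)}{\sigma^2\pi^m}\,e^{-\|\mathbf y\|^2-|\mu|^2/\sigma^2}\,\Phi(\|\mathbf y\|^2). \tag{6}
$$
*Furthermore, for every $\mathbf x$ on the sphere and $\mathbf Y\sim p_{\mathbf x}$, the random variable $\log\bigl(p_{\mathbf x}(\mathbf Y)/q(\mathbf Y)\bigr)$ is distributed as $S(m,\mu,\sigma^2)$.*

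*Proof:* The direction $\mathbf U=\mathbf W/\|\mathbf W\|$ is uniform on the unit sphere and independent of $\|\mathbf W\|$. For $\mathbf a\in\mathbb C^m$, the real Gaussian variable $2\operatorname{Re}(\mathbf a^{\mathsf H}\mathbf W)$ has variance $2\|\mathbf a\|^2$, so its moment of order $2i$ is $(2i)!\,\|\mathbf a\|^{2i}/i!$. Dividing by $\mathbb E[\|\mathbf W\|^{2i}]=\Gamma(m+i)/\Gamma(m)$ gives the corresponding moment of the bounded, symmetric variable $2\operatorname{Re}(\mathbf a^{\mathsf H}\mathbf U)$. Hence
$$
\mathbb E\bigl[e^{2\operatorname{Re}(\mathbf a^{\mathsf H}\mathbf U)}\bigr]=F_m(\|\mathbf a\|^2),\qquad
F_m(t)=\sum_{i\ge0}\frac{\Gamma(m)\,t^i}{i!\,\Gamma(m+i)}=\frac{\Gamma(m)\,I_{m-1}(2\sqrt t)}{t^{(m-1)/2}}. \tag{7}
$$

We use (7) twice. Averaging the Gaussian pdf $\pi^{-m}e^{-\|\mathbf y-H\mathbf x\|^2}$ over the direction of $\mathbf x$, and then over $H$, gives
$$
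q(\mathbf y)=\pi^{-m}e^{-\|\mathbf y\|^2}\,\mathbb E\bigl[e^{-P|H|^2}F_m(P|H|^2\|\mathbf y\|^2)\bigr].
$$
Integrating the pdf of $H$ over the phase, which is the case $m=1$ of (7), shows that $|H|^2$ has pdf
$$
\sigma^{-2}e^{-(z+|\mu|^2)/\sigma^2}F_1(|\mu|^2z/\sigma^4),\qquad z>0.
$$
These two formulas give (6).

Finally, choose an orthonormal basis whose first vector is $\mathbf x/\sqrt P$. In this basis, $\mathbf Y$ has independent coordinates, the first $\mathcal{CN}(\mu\sqrt P,1+\sigma^2P)$ and the others $\mathcal{CN}(0,1)$. We may thus represent them by $\widetilde{\mathbf W}$, and then
$$
p_{\mathbf x}(\mathbf Y)=\frac{e^{-\|\mathbf W\|^2}}{\pi^m(1+\sigma^2P)},\qquad\|\mathbf Y\|=\|\widetilde{\mathbf W}\| .
$$
Dividing by (6) and taking logarithms gives (5). ∎

### B. A Noncoherent Lower Bound on $R^*$

From now on, $S_1,\dots,S_\ell$ denote independent copies of $S(n_{\rm c},\mu_{\rm H},\sigma_{\rm H}^2)$.

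**Theorem 1 (DT lower bound).** *For the channel (1) under the constraint (2),*
$$
R^*\ge\max\left\{\frac{\log_2M}{n_{\rm c}\ell}:\epsilon_{\rm ub}(M)\le\epsilon\right\},
$$
*where*
$$
\epsilon_{\rm ub}(M)=\mathbb E\left[\exp\left\{-\left[\sum_{k=1}^\ell S_k-\log\frac{M-1}2\right]^+\right\}\right].
$$

*Proof:* Let $\mathcal X$ be the product of the $\ell$ spheres defined by (2), and let the blocks of $X$ be independent and uniform on them. Both $p_x$ and $q$ factor over the blocks. By Lemma 2, the assumption of Lemma 1 holds with $T=\sum_kS_k$. Since $\min\{1,\gamma e^{-T}\}=\exp\{-[T-\log\gamma]^+\}$, we have $\epsilon_{\rm ub}(M)=D((M-1)/2)$. Lemma 1(a) concludes the proof. ∎

### C. An Upper Bound on $R^*$

**Theorem 2 (Min-max converse bound).** *For the channel (1) under the constraint (2),*
$$
R^*\le\inf_{\lambda\ge0}\frac{\log_2e}{n_{\rm c}\ell}\left(\lambda-\log\left[\Pr\left\{\sum_{k=1}^\ell S_k\le\lambda\right\}-\epsilon\right]^+\right).
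$$

*Proof:* Keep $\mathcal X$ and $T$ as above. By (2), the codewords of every $(\ell,n_{\rm c},M,\epsilon,\rho)$-code lie in $\mathcal X$. Lemma 1(b) with $\gamma=e^\lambda$ gives
$$
\frac{e^\lambda}M\ \ge\ D(e^\lambda)-\epsilon\ \ge\ \Pr\{T\le\lambda\}-\epsilon. \tag{8}
$$
Take logarithms when the right-hand side is positive. For all other $\lambda$, the bound equals $+\infty$. ∎

*Remark:* The first inequality in (8) holds for every real $\lambda$ and is sharper than Theorem 2. It is the variational form of the unrelaxed min-max converse with auxiliary pdf $q$; cf. [10, Lemma 1].

### D. A Pilot-Assisted Lower Bound on $R^*$

Suppose that each block carries $n_{\rm p}$ pilots of power $\rho$, where $1\le n_{\rm p}<n_{\rm c}$, and $n_{\rm d}=n_{\rm c}-n_{\rm p}$ data symbols. The case $n_{\rm p}=0$ is Theorem 1. Define
$$
\sigma_{\rm e}^2=\frac1{n_{\rm p}\rho},\qquad
\mu_{\rm p}(\hat h)=\frac{\sigma_{\rm H}^2\hat h+\sigma_{\rm e}^2\mu_{\rm H}}{\sigma_{\rm H}^2+\sigma_{\rm e}^2},\qquad
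\sigma_{\rm p}^2=\frac{\sigma_{\rm H}^2\sigma_{\rm e}^2}{\sigma_{\rm H}^2+\sigma_{\rm e}^2}.
$$
Let $\bar S_1,\dots,\bar S_\ell$ be independent copies of $S(n_{\rm d},\mu_{\rm p}(\widehat H),\sigma_{\rm p}^2)$, where $\widehat H\sim\mathcal{CN}(\mu_{\rm H},\sigma_{\rm H}^2+\sigma_{\rm e}^2)$ is independent of the vector $\mathbf W$ in (5).

**Theorem 3 (Pilot-assisted DT lower bound).** *For the channel (1) under the constraint (2),*
$$
R^*\ge\max\left\{\frac{\log_2M}{n_{\rm c}\ell}:\epsilon^{(n_{\rm p})}_{\rm ub}(M)\le\epsilon\right\},
$$
*where*
$$
\epsilon^{(n_{\rm p})}_{\rm ub}(M)=\mathbb E\left[\exp\left\{-\left[\sum_{k=1}^\ell\bar S_k-\log\frac{M-1}2\right]^+\right\}\right].
$$
*This rate is achieved by a code with $n_{\rm p}$ pilots per block.*

*Proof:* In each block, send $n_{\rm p}$ symbols equal to $\sqrt\rho$, followed by a data vector $\mathbf x$ with $\|\mathbf x\|^2=n_{\rm d}\rho$. Then (2) holds. The mean of the received pilots, divided by $\sqrt\rho$, is $\widehat H_k=H_k+E_k$, where $E_k\sim\mathcal{CN}(0,\sigma_{\rm e}^2)$ is independent of $H_k$ and of the noise on the data. The difference $H_k-\mu_{\rm p}(\widehat H_k)$ has mean zero and variance $\sigma_{\rm p}^2$, and it is uncorrelated with $\widehat H_k$. By joint Gaussianity, $H_k\sim\mathcal{CN}(\mu_{\rm p}(\hat h),\sigma_{\rm p}^2)$ given $\widehat H_k=\hat h$.

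Regard $\widehat H_k$ and the received data vector together as the output of block $k$. Their joint pdf is $r(\hat h)\,p_{\mathbf x}(\mathbf y)$, where $r$ is the pdf of $\widehat H_k$ and $p_{\mathbf x}$ is as in Lemma 2 with parameters $(n_{\rm d},\mu_{\rm p}(\hat h),\sigma_{\rm p}^2)$. The factor $r$ does not depend on $\mathbf x$, so it cancels from the information density. For independent uniform data vectors, Lemma 2, applied for each $\hat h$, shows that the assumption of Lemma 1 holds with $T=\sum_k\bar S_k$. Lemma 1(a) yields the required code, whose codebook does not depend on the estimates. ∎

## IV. The Printed Form of the Bounds

This section is not used in the proofs above. It explains why the statements in [1] have to be corrected. The expression displayed in [1, Th. 1] equals
$$
S_k^\circ=S_k-\|\widetilde{\mathbf W}_k\|^2+\log\Gamma(n_{\rm c})-2\log\sigma_{\rm H}^2 .
$$

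*Theorem 1 fails with $S_k^\circ$.* Fix $n_{\rm c},\ell,\rho,\epsilon$ and let $\kappa\to\infty$. For every $\kappa$, Lemma 2 gives $\mathbb E[e^{-S_k}]=1$, and we have $\mathbb E[\|\widetilde{\mathbf W}_k\|^2]=n_{\rm c}(1+\rho)$. Since $-2\log\sigma_{\rm H}^2\to\infty$, Markov's inequality shows that $S_k^\circ\to\infty$ in probability. The lower bound on $R^*$ would therefore diverge. However, the output has average power $1+\rho$, so Fano's inequality gives $(1-\epsilon)\log M\le\log2+n_{\rm c}\ell\log(1+\rho)$ for every $\kappa$.

*Theorem 2 fails with $S_k^\circ$.* Take $\kappa=0$, $n_{\rm c}=2$, $\ell=1$, $\rho=4$, and $\epsilon=1/10$. Since $F_2\ge1$, we have $\Phi\ge1/9$, and hence $S_1^\circ\le-\|\mathbf W_1\|^2\le0$. The choice $\lambda=0$ would give $R^*\le\frac12\log_2(10/9)$. However, the codewords $(\sqrt8,0)$ and $(0,\sqrt8)$, decoded by selecting the stronger received symbol, have error probability $1/10$. Thus $R^*\ge1/2$.

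*The factor $\log_2e$ is needed.* Take $\kappa=0$, $n_{\rm c}=\ell=1$, and $\epsilon=1/2$. The output law does not depend on the codeword, so $S_1=0$. Guessing between two messages shows that $R^*\ge1$. Without the factor, the choice $\lambda=0$ would give $R^*\le\log2<1$.

## V. Conclusion

We proved the three bounds of [1], with the information density and the units corrected, from the scalar inequality (3) and the spherical average (7). The two sides of (3) give the converse and the DT bound in terms of the same concave function $D$. Pilots require no further coding argument once the channel estimates are included in the output.
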